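# High Dimensional Clustering with Ball Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Many constraints on a cluster can be tested on a small sketch of its points, and the sketches of disjoint sets can be merged. Algorithms based on $r$-nets only sketch balls around well-separated centers. We ask how many merges are needed to sketch a $(1+\epsilon)$-approximate ball around *every* one of $n$ points in a high dimensional $\ell_1$ or $\ell_2$ space, and show that the answer is $n^{2-\Theta(\epsilon^2)}$. The lower bound needs no complexity assumption, and it depends on disjointness: overlapping merges would allow $n^{2-\Omega(\epsilon)}$. It extends to a tight trade-off, in which a ball query takes $n/M^{\Theta(\epsilon^2)}$ merges when $M$ sketches are stored. As an application, we improve the ratio for Min-Max clustering from $4+\epsilon$ to $3+\epsilon$ in subquadratic time. In $\ell_1$, the constant $3$ is optimal unless P = NP.

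## 1 Introduction

A useful cluster often has to satisfy a side condition in addition to being small. It may need enough members to keep them anonymous, enough total weight, or a representative of each of several groups. *Sketchable families* capture such conditions. Every set has a short sketch that decides whether it is feasible, and the sketch of a disjoint union is obtained by merging the sketches of its parts.

This notion fits well with $r$-nets. Small balls around the points of a net are disjoint, so fewer than $n$ merges sketch all of them. However, a net is chosen without regard to the constraint, and it may miss every good center. To find the good centers, we would like to test the ball around each data point. These balls overlap, and sketching them separately can take $\Theta(n^2)$ merges.

We are interested in data whose dimension $d$ is not constant, and we allow each ball to include points up to a factor $1+\epsilon$ beyond its radius. With this slack, the polynomial method decides quickly which balls contain a second point. Our question is whether an arbitrary sketch of all balls can be computed equally fast. We show that merging cannot achieve this, and we determine what it can achieve.

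### 1.1 Related Work

Sketchable families were introduced with the Net & Prune framework of Har-Peled and Raichel (2015), who $(4+\epsilon)$-approximate Min-Max clustering in fixed dimension. Avarikioti et al. (2017) brought the framework to high dimensions. Using the polynomials of Alman, Chan, and Williams (2016), Avarikioti et al. (2019) obtain approximate $r$-nets, the approximate $k$th-smallest nearest neighbor distance, and $(4+\epsilon)$-approximate Min-Max clustering in time $\tilde O(dn+n^{2-\alpha})$, where $\alpha=\Omega(\epsilon^{1/3}/\log(1/\epsilon))$. Their Lemma 2 collects approximate balls around separated centers. Our question arises when the separation is dropped.

Counting merges is the semigroup model of range searching; see Chazelle (1997). In fixed dimension, Arya, Malamatos, and Mount (2006) showed that approximate ball queries become harder when the pieces must be disjoint. We prove a high dimensional counterpart of this phenomenon.

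Kalavas and Psarros (2026) answer weighted approximate ball queries in high dimensions with near-linear space. Their query time is sublinear when a sublinear number of points lie between the two radii. Our upper bound borrows their grouping by short hash signatures and needs no such condition.

The closest lower bound concerns directed $(1+\epsilon)$-spanners with Steiner vertices. Andoni and Zhang (2023) built such spanners with $n^{2-\Omega(\epsilon^2)}$ edges, and Jayaram et al. (2026) showed that the right size is $n^{2-\Theta(\epsilon)}$. A spanner may connect a pair by many paths, whereas a sketch must count each point once. We show that this difference changes the exponent.

Our use of disjointness is inspired by the "joker" distributions of Chakrabarti and Regev (2012) for Gap-Hamming. We combine it with a container argument in the style of Kleitman and Winston (1982) and a volume estimate in the style of Lutwak and Zhang (1997) and Klartag and Milman (2012).

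### 1.2 Our Contribution

Our main result is that sketching all approximate balls requires $n^{2-O(\epsilon^2)}$ merges, already in $O(\log n)$ Euclidean dimensions (Theorem 3). We match it with an algorithm that runs in time $\tilde O(dn+n^{2-\Omega(\epsilon^2)})$ (Theorem 2). The same argument determines, up to the constant in the exponent, the trade-off between stored sketches and merges per query (Theorem 4). The lower bounds allow unlimited computation on the coordinates. They do not cover algorithms that subtract sketches or otherwise exploit their contents.

We then give two applications with the same running time. The first generalizes the $k$th-smallest nearest neighbor distance to any sketchable family, and the order $\epsilon^2$ is optimal for black-box algorithms. The second is a $(3+\epsilon)$-approximation for Min-Max clustering. To our knowledge, $4+\epsilon$ was the best ratio stated for general sketchable families, even in fixed dimension.

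We work on a real RAM, and $\tilde O$ hides factors polynomial in $\log(nd)$ and $1/\epsilon$. Proofs not given in the text appear in the appendix.

## 2 Approximate Ball Sketches

In this section, we define the problem and prove the upper bound, first in Hamming space and then in $\ell_1$ and $\ell_2$. Let $X\subset\mathbb R^d$ have $n$ points, let $0<\epsilon\le1$, and write $B_r(q)=\{x\in X:\|x-q\|\le r\}$.

**Definition 1 (Har-Peled and Raichel 2015).** A nonempty family $\mathcal F\subseteq2^X$ that is closed under supersets is *sketchable* if every subset of $X$ has a constant-size sketch, and each of the following takes constant time: sketching a singleton, merging the sketches of two disjoint sets, and testing from a sketch whether its set lies in $\mathcal F$.

**Definition 2.** An *$(r,\epsilon)$-ball* of $q$ is any set $N$ with $B_r(q)\subseteq N\subseteq B_{(1+\epsilon)r}(q)$. A *merge program* is a list of subsets of $X$, called *gates*. Each gate is a singleton or the disjoint union of two earlier gates, its *children*. The *size* of the program is the number of unions. It is an *$(r,\epsilon)$-ball program* if every $x\in X$ has a designated gate $N_x$ that is an $(r,\epsilon)$-ball of $x$.

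Evaluating a ball program yields the sketches of all $N_x$, for any sketchable family. Conversely, any algorithm that obtains these sketches by merging traces out a ball program.

### 2.1 Ball Sketches in Hamming Space

Suppose every point carries a string in $\{0,1\}^\kappa$, and let $\delta(x,y)$ be the fraction of coordinates on which the strings of $x$ and $y$ differ. Fix $0<\gamma\le1/100$ and $t\ge1/8$ with $t+\gamma\le1/2$. A pair is *near* if $\delta\le t$ and *far* if $\delta\ge t+\gamma$.

**Guessing.** Sample $b=\lfloor\frac12\log_2n\rfloor$ coordinates with replacement, and call the restriction of a string to them its *signature*. Signatures split $X$ into at most $\sqrt n$ *classes*. A point $x$ *accepts* a class if their signatures differ in at most $(t+\gamma/2)b$ positions, and rejects it otherwise. A pair $(x,y)$ is a *mistake* if it is near and $x$ rejects the class of $y$, or if it is far and $x$ accepts that class.

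**Finding the mistakes.** We use bit sampling (Indyk and Motwani 1998). The sample length is chosen so that the pairs that collide often are unlikely to have been guessed wrongly.

**Lemma 1.** *There is an algorithm with expected time $\tilde O(\kappa n^{2-\gamma^2/3})$ that lists all mistakes with probability $1-O(n^{-3})$.*

*Proof.* For mistakes of the first kind, call a coordinate *good* for $(x,y)$ if the strings agree there, and put $\beta_0=1-t$. For the second kind, call it good if they differ, and put $\beta_0=t+\gamma$. Let $\beta$ be the fraction of good coordinates, and $\hat\beta$ their fraction in the signature. In both cases $\beta_0\ge1/8$, and a mistake satisfies $\beta\ge\beta_0$ and $\hat\beta\le\beta_0-\gamma/2$.

Let $m=\lceil2\gamma\beta_0b\rceil$ and perform $R=\lceil5\beta_0^{-m}\ln n\rceil=\tilde O(n^{3\gamma})$ rounds. In each round, sample $m$ fresh coordinates and index the points by their class and these $m$ bits. For every $x$ and every class with $\hat\beta\le\beta_0-\gamma/2$, look up the members for which all $m$ coordinates are good. Inspect each of them in time $O(\kappa)$. A fixed mistake escapes all rounds with probability at most $n^{-5}$. The number of lookups is $\tilde O(n^{1.53})$.

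It remains to count inspections. Put $\lambda=m/(\beta_0b)$, so that $|\lambda-2\gamma|\le8/b$. The inequality $u\le e^{u-1}$ and Hoeffding's lemma give, for every pair,
$$(\beta/\beta_0)^m\le e^{\lambda b(\beta-\beta_0)},\qquad \Pr[\hat\beta\le\beta_0-\gamma/2]\le e^{\lambda b(\beta_0-\gamma/2-\beta)+\lambda^2b/8}.$$
The product of the two bounds is
$$e^{-\gamma^2b/2+(\lambda-2\gamma)^2b/8}=O(n^{-\gamma^2/3}).$$
Hence a pair is inspected $R\beta^m\Pr[\hat\beta\le\beta_0-\gamma/2]=\tilde O(n^{-\gamma^2/3})$ times in expectation. ∎

**Building the program.** We now repair each guess at a logarithmic cost per mistake.

**Theorem 1.** *With high probability, in time $\tilde O(\kappa n^{2-\gamma^2/3})$, we can build a merge program that has, for every $x$, a gate containing all points near $x$ and no point far from $x$.*

*Proof.* Build a balanced binary tree of gates over each class. If $x$ accepts a class that contains $j$ far points, the rest of the class is a disjoint union of $O(1+j\log n)$ tree nodes. If $x$ rejects a class, take its near points as singletons. All pieces chosen for $x$ are disjoint, and we merge them one at a time.

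The total cost is $O(n^{3/2})$ plus $O(\log n)$ per mistake, so Lemma 1 bounds the expected time. We restart with new signatures whenever twice this bound is exceeded. With high probability, $O(\log n)$ attempts suffice and no completed attempt overlooks a mistake. ∎

### 2.2 Ball Sketches in $\ell_1$ and $\ell_2$

The passage to Hamming space is standard and uses the hash functions of Datar et al. (2004).

**Lemma 2.** *Let $\gamma=\epsilon/100$ and $r>0$. For either norm, there are a number $t_0\in[1/8,\,1/2-3\gamma]$ and a random map $f:\mathbb R^d\to\{0,1\}$, computable in time $\tilde O(d)$ per point, such that:*

1. *If $\|x-y\|\le r$, then $\Pr[f(x)\ne f(y)]\le t_0$.*
2. *If $\|x-y\|\ge(1+\epsilon)r$, then $\Pr[f(x)\ne f(y)]\ge t_0+3\gamma$.*

**Theorem 2.** *For the $\ell_1$ or $\ell_2$ norm and any $r>0$, with high probability, we can build an $(r,\epsilon)$-ball program of size $\tilde O(n^{2-\Omega(\epsilon^2)})$ in time $\tilde O(dn+n^{2-\Omega(\epsilon^2)})$.*

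*Proof.* Concatenate $\kappa=O(\gamma^{-2}\log n)$ independent copies of $f$. By Hoeffding's inequality, with high probability every $\delta(x,y)$ is within $\gamma$ of its expectation. Apply Theorem 1 with $t=t_0+\gamma$. ∎

If gates could overlap, size $\tilde O(n^{2-\Omega(\epsilon)})$ would suffice, in line with Jayaram et al. (2026). To see this, choose $m$ with $(1-t)^m=\Theta(n^{-1/2})$, and bucket the points by $m$ random coordinates in each of $\Theta(\sqrt n\log n)$ rounds. For each $x$, unite its buckets after cutting out the far points with balanced trees. With high probability every near pair shares a bucket, while a far pair causes $\tilde O(e^{-\gamma m})$ cuts in expectation. A matching lower bound for Theorem 2 must therefore use disjointness.

## 3 Lower Bound

In this section, we show that random points are hard. Let $D$ be the Euclidean unit ball of $\mathbb R^d$, and let $\nu$ be Lebesgue measure scaled so that $\nu(D)=1$.

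In our instance, the ball of a query $y$ will be an approximate halfspace $\{a:\langle a,y\rangle\ge0\}$, and most points lie close to its boundary. Disjoint pieces that lie deep inside the halfspace on average can cover only few points. The remaining pieces must stay close to the boundary. We prove that a large set can do so for very few queries.

### 3.1 Flat Sets

**Definition 3.** Fix $\theta>0$ and a set $A\subset D$ of $n$ points. A nonempty set $S\subseteq A$ with mean $\mu_S$ is *flat* for $y\in D$ if
$$\langle a,y\rangle\ge-\theta\ \text{ for all }a\in S,\qquad\text{and}\qquad\langle\mu_S,y\rangle\le\theta.$$
The vector $y$ is *typical* if at least $n/3$ points of $A$ satisfy $\langle a,y\rangle\ge0$, and $\sum_{a\in A}|\langle a,y\rangle|\le\theta n/6$.

We use the inequality of Grünbaum (1960): a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. We also need to know that a convex body of large volume has a light tail in only few directions.

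**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K\subset\mathbb R^d$ be a convex body with centroid $z$ and $\nu(K)\ge e^{-2d}$, and let $Y$ be uniform in $K$. For $1\le p\le d$ and $h>0$, the set*
$$L(K)=\{a\in\mathbb R^d:\Pr[\langle a,z-Y\rangle>h]\le e^{-2p-1}\}$$
*satisfies $\nu(L(K))\le(C_0h\sqrt{d/p})^d$.*

Let $\theta_0=1/(8e^2C_0)$. The next lemma is the core of the argument. It has to hold for all subsets at once, since a program chooses its gates after seeing the input.

**Lemma 4.** *Let $n$ be sufficiently large, $d\ge\ln n$, and $100/\sqrt d\le\theta\le\theta_0$. There are $n$-point sets $A,Q\subset D$ and an integer $s$ with $2\le s\le d\,e^{O(\theta^2d)}$ such that:*

1. *For every $S\subseteq A$ with $|S|\ge s$, the vectors for which $S$ is flat have measure less than $e^{-2d}$ and include fewer than $s$ points of $Q$.*
2. *The typical vectors have measure at least $1/2$ and include at least half of $Q$.*

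*Proof.* Draw $A=\{a_1,\dots,a_n\}$ and $Q$ independently and uniformly from $D$. Set
$$p=(\theta/\theta_0)^2d,\quad h=8\theta,\quad\eta=e^{-2p-1},\quad m=\lceil2d/\eta\rceil+1,\quad s=10m.$$
Then $1\le p\le d$, and the bound of Lemma 3 becomes $\nu(L(K))\le e^{-2d}$.

*Containers.* Fix a set $\mathcal W$ of at most $(3/\theta)^d$ vectors such that every point of $D$ is within $\theta$ of one of them. For $w\in\mathcal W$ and $J\subseteq\{1,\dots,n\}$ with $|J|\le m$, define
$$K(w,J)=\{y\in D:\langle w,y\rangle\le2\theta,\ \ \langle a_j,y\rangle\ge-\theta\text{ for all }j\in J\}.$$
There are at most $(3\sqrt d)^d(n+1)^m\le e^{3dm}$ pairs $(w,J)$. We require the following of each $K=K(w,J)$:

- (a) If $\nu(K)<e^{-2d}$, then $K$ contains fewer than $4m$ points of $Q$.
- (b) Otherwise, $L(K)$ contains fewer than $4m$ points $a_i$ with $i\notin J$.

Condition on the points indexed by $J$. In either case, the requirement concerns at most $n\le e^d$ independent points and a fixed set of measure at most $e^{-2d}$. It thus fails with probability at most $(ne^{-2d})^{4m}\le e^{-4dm}$. All requirements hold together with probability at least $1-e^{-dm}$. Assume that they do.

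*Property 1.* Let $|S|\ge s$, and choose $w\in\mathcal W$ within $\theta$ of $\mu_S$. Start with $J=\emptyset$ and write $K=K(w,J)$. Repeat the following step while $\nu(K)\ge e^{-2d}$: find $a_j\in S$ such that more than an $\eta$ fraction of $K$ satisfies $\langle a_j,y\rangle<-\theta$, and add $j$ to $J$. Stop if there is no such point.

Each step multiplies the volume by at most $1-\eta$, so there are at most $m$ steps. At all times, $K$ contains every vector for which $S$ is flat. If the process ends with $\nu(K)<e^{-2d}$, property 1 follows from (a).

Suppose that it ends with $\nu(K)\ge e^{-2d}$. Let $z$ be the centroid of $K$ and let $Y$ be uniform in $K$. Every $a\in S$ satisfies
$$\Pr[\langle a,Y\rangle<-\theta]\le\eta<1/e,$$
so Grünbaum's inequality gives $\langle a,z\rangle\ge-\theta$. Since $z\in K$, we also have $\langle\mu_S,z\rangle\le3\theta$. The numbers $\langle a,z\rangle+\theta$, for $a\in S$, are therefore nonnegative with mean at most $4\theta$. Hence at least half of $S$ satisfies $\langle a,z\rangle\le7\theta$.

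For these points, $\langle a,z-Y\rangle>8\theta$ implies $\langle a,Y\rangle<-\theta$, so they belong to $L(K)$. There are at least $5m$ of them, and at least $4m$ have an index outside $J$. This contradicts (b).

*Property 2.* For fixed $y\in D$ and uniform $a$, we have $\mathbb E|\langle a,y\rangle|\le1/\sqrt d$. By the inequalities of Hoeffding and Markov, $y$ fails to be typical with probability at most $e^{-n/18}+6/(\theta\sqrt d)\le1/10$. By Markov's inequality again, each of the two claims in property 2 fails with probability at most $1/5$. Both properties thus hold with positive probability. ∎

### 3.2 Counting Merges

Fix $A$, $Q$ and $s$ as in Lemma 4. A set is *large* if it has at least $s$ points. A set $N\subseteq A$ is a *halfspace set* for $y$ if it contains every $a$ with $\langle a,y\rangle\ge0$ and no $a$ with $\langle a,y\rangle<-\theta$.

**Lemma 5.**

1. *Let $y$ be typical. If a halfspace set for $y$ is partitioned so that no part is both large and flat for $y$, then there are at least $\frac n{6s}$ parts.*
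2. *A merge program over $A$ that contains halfspace sets for at least $n/6$ typical points of $Q$ has size at least $\frac n{6s}\left(\frac n{6s}-1\right)$.*

*Proof.* (1) A large part $S$ meets the first condition of flatness. It must violate the second, so $\sum_{a\in S}\langle a,y\rangle>\theta|S|$. The parts are disjoint and $y$ is typical, so the large parts contain at most $n/6$ points in total. At least $n/6$ points remain, and they lie in parts of size less than $s$.

(2) Take one of these points $y$. Descend from its gate, replacing a gate by its two children as long as it is large and flat for $y$. Because unions are disjoint, this produces a binary tree of distinct sets. Its leaves form a partition as in (1), so it has at least $\frac n{6s}-1$ inner nodes, all large and flat for $y$. By Lemma 4, a given gate is such a node for fewer than $s$ points of $Q$. Summing over $y$ and dividing by $s$ gives the bound. ∎

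**Theorem 3.** *There are absolute constants $C,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and all $n$ sufficiently large in terms of $\epsilon$, there are $2n$ points and a radius $r$ for which every $(r,\epsilon)$-ball program has size at least $n^{2-C\epsilon^2}$. This holds in $\ell_2$ with dimension $O(\log n)$ and in $\ell_1$ with dimension $O_\epsilon(\log n)$.*

*Proof.* Apply Lemma 4 with $d=\lceil\ln n\rceil$ and $\theta=5\epsilon$, so that $s\le n^{O(\epsilon^2)}$. Lift the points $a\in A$ and the queries $y\in D$ to $\mathbb R^{d+2}$ by
$$\hat a=\Big(a,\sqrt{1-\|a\|_2^2},\,0\Big),\qquad\check y=\Big(y,\,0,\sqrt{1-\|y\|_2^2}\Big).$$
Then $\|\hat a-\check y\|_2^2=2-2\langle a,y\rangle$. Let $X$ consist of the lifts of $A$ and $Q$, and let $r=\sqrt2$. Since $(1+\epsilon)^2\le1+3\epsilon$, the points of $A$ in an $(r,\epsilon)$-ball of $\check y$ form a halfspace set for $y$.

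Restrict all gates of a ball program to $A$, and discard empty gates and trivial unions. This does not increase the size, and Lemma 5(2) gives the bound.

For $\ell_1$, there is a linear map $T$ from $\mathbb R^{d+2}$ to $O_\epsilon(d)$ dimensions with $\|x\|_2/(1+\epsilon)\le\|Tx\|_1\le\|x\|_2$ (Figiel, Lindenstrauss, and Milman 1977). An $(r,\epsilon)$-ball in the image is an $(r,3\epsilon)$-ball in the original space. It suffices to apply $T$ to the instance for $3\epsilon$. ∎

### 3.3 Trading Space for Merges

Now suppose that we store the sketches of $M$ sets, in addition to the singletons, before the query is known. The *cost* of a query $q$ is the least number of stored sets whose disjoint union is an $(r,\epsilon)$-ball of $q$.

**Theorem 4.** *Let $M\ge n$, and let the norm be $\ell_1$ or $\ell_2$.*

1. *For $\epsilon$ and $n$ as in Theorem 3, there are $n$ points, a radius and a query distribution such that, for every choice of $M$ stored sets, the cost is at least $n/M^{O(\epsilon^2)}$ with probability at least $1/3$.*
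2. *For any $n$ points and any radius, there is a random choice of at most $M$ stored sets under which every query has expected cost $O(1+n\log n/M^{\Omega(\epsilon^2)})$.*

*Proof.* (1) Take $d=\lceil\ln M\rceil$ and $\theta=5\epsilon$, so that $s\le M^{O(\epsilon^2)}$. The input is the lift of $A$, and the query is $\check y$ for uniform $y\in D$. With probability at least $1/2-Me^{-2d}\ge1/3$, the vector $y$ is typical and no large stored set is flat for it. Lemma 5(1) then applies. The map $T$ again handles $\ell_1$.

(2) Form signatures from $b$ independent copies of the map in Lemma 2. Guess that $x$ belongs to the ball of $q$ if their signatures differ in at most $(t_0+\gamma)b$ positions. By Hoeffding's inequality, a query makes at most $ne^{-2\gamma^2b}$ mistakes in expectation.

If $M\le n^2$, take $b=\lfloor\frac12\log_2n\rfloor$ and store the class trees of Theorem 1. The cost is $O(\sqrt n)$ plus $O(\log n)$ per mistake. If $M>n^2$, take $b=\lfloor\log_2(M/n)\rfloor$. For each possible query signature, store a balanced tree over its entire guessed set. The cost is then $O(1)$ plus $O(\log n)$ per mistake. ∎

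## 4 Applications

In this section, we turn ball programs into deciders for two optimization problems. In both, the optimum OPT is either zero or a distance between two input points. The first case is recognized by testing the singletons, so we assume the second.

### 4.1 Searching for the Radius

A *decider* takes a radius $r$ and accepts or rejects it. It may reject only if $\mathrm{OPT}>r$. The following search does not depend on the spread of the input.

**Lemma 6.** *Using $\tilde O(dn)$ time and $\tilde O(1)$ calls to a decider, we can find an accepted radius $r\le(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Sort the points along each coordinate and collect the positive gaps between consecutive values. For $x\ne y$, take the coordinate on which they differ most, and let $g$ be the largest gap between them there. Then $g\le\|x-y\|\le ndg$.

List the numbers $g(1+\epsilon)^j$ for all gaps $g$ and all $0\le j\le\lceil\log_{1+\epsilon}(nd)\rceil$. The list contains some $r^*\in[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$, so its largest entry is accepted. Binary search finds an accepted entry that is either the smallest or follows a rejected one. In both cases it is at most $r^*$. ∎

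### 4.2 $k$th-Smallest Feasible Radius

The *feasible radius* of $x\in X$ is the least $r$ with $B_r(x)\in\mathcal F$. When $\mathcal F$ consists of the sets with at least two points, it is the nearest neighbor distance.

**Theorem 5.** *For every sketchable family and every $k$, under the $\ell_1$ or $\ell_2$ norm, with high probability, we can $(1+\epsilon)$-approximate the $k$th-smallest feasible radius in time $\tilde O(dn+n^{2-\Omega(\epsilon^2)})$.*

*Proof.* Build and evaluate an $(r,\epsilon)$-ball program, and accept if at least $k$ of the sets $N_x$ lie in $\mathcal F$. Since $\mathcal F$ is closed under supersets, rejection implies $\mathrm{OPT}>r$, and acceptance implies $\mathrm{OPT}\le(1+\epsilon)r$. For the radius from Lemma 6, the value $(1+\epsilon)r$ lies in $[\mathrm{OPT},(1+\epsilon)^2\mathrm{OPT}]$. Rescale $\epsilon$. ∎

An algorithm is *black-box* if it holds only opaque handles to sketches, and learns about $\mathcal F$ only from the answers to its tests. For such algorithms, the faster running time known for nearest neighbor distances does not extend to general families.

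**Theorem 6.** *For every sufficiently small fixed $\epsilon$, a randomized black-box algorithm that $(1+\epsilon)$-approximates the smallest feasible radius with probability $2/3$ needs $n^{2-O(\epsilon^2)}$ merges in the worst case. This holds in $\ell_1$ and $\ell_2$ with dimension $O_\epsilon(\log n)$.*

The hard families in this theorem are given through the black-box interface. We do not claim that they have constant-time implementations.

### 4.3 Min-Max Clustering

Here we partition $X$ into members of $\mathcal F$. The radius of a cluster is that of its smallest enclosing ball centered at one of its own points, and we minimize the largest radius.

Once all balls have been tested, we can use the selection rule that Hochbaum and Shmoys (1986) devised for $k$-supplier. Ahmadian and Swamy (2016) use a similar rule for clusters of prescribed minimum size. The ball program also lets us carry out this rule without listing the balls.

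**Theorem 7.** *For every sketchable family, under the $\ell_1$ or $\ell_2$ norm, with high probability, we can compute a $(3+\epsilon)$-approximate Min-Max clustering in time $\tilde O(dn+n^{2-\Omega(\epsilon^2)})$.*

*Proof.* Build and evaluate an $(r,\epsilon)$-ball program. Call $c\in X$ a *candidate* if $N_c\in\mathcal F$. If $\mathrm{OPT}\le r$, each optimal cluster is contained in $N_c$ for its center $c$, and so $c$ is a candidate. One sweep from parents to children finds, for every point $y$, a candidate $c(y)$ with $y\in N_{c(y)}$. If some point has none, we reject.

Otherwise we accept, and scan the candidates with all gates initially unlabeled. If the gate $N_c$ is unlabeled when its turn comes, we *select* $c$. We list the points of $N_c$, search upward from them, and give the label $c$ to every unlabeled gate that we reach. All ancestors of a labeled gate are already labeled, so the search can stop at labeled gates.

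Thus a gate is labeled exactly when it meets a selected set, and it meets the set named by its label. The selected sets are pairwise disjoint and each gate is labeled at most once. The scan therefore takes time linear in $n$ plus the size of the program.

Assign the points of each selected $N_c$ to $c$. Assign every other point $y$ to the label $c'$ of the gate $N_{c(y)}$. Each cluster contains its center and a member of $\mathcal F$, so it is feasible. For any $z\in N_{c(y)}\cap N_{c'}$,
$$\|y-c'\|\le\|y-c(y)\|+\|c(y)-z\|+\|z-c'\|\le3(1+\epsilon)r.$$
Lemma 6 now gives radius at most $3(1+\epsilon)^2\mathrm{OPT}$. Rescale $\epsilon$. ∎

**Theorem 8.** *It is NP-hard to approximate Min-Max clustering within any constant below $3$ in $(\mathbb R^3,\ell_1)$, or below $1+\sqrt3$ in the Euclidean plane. This holds for a family whose sketch consists of three bits and three sums of input weights.*

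## 5 Conclusion & Future Work

Sketching all approximate balls takes $n^{2-\Theta(\epsilon^2)}$ merges, and it lowers the ratio for Min-Max clustering to $3+\epsilon$. Two questions remain open. First, our lower bound on merges does not apply to Min-Max clustering itself. Can the ratio $3+\epsilon$ be reached as fast as an $r$-net, without testing every ball? Second, what is the best ratio in $\ell_2$? Our results place it between $1+\sqrt3$ and $3$.

## References

- Ahmadian, S., and Swamy, C. 2016. Approximation algorithms for clustering problems with lower bounds and outliers. *ICALP*.
- Alman, J.; Chan, T. M.; and Williams, R. 2016. Polynomial representations of threshold functions and algorithmic applications. *FOCS*.
- Andoni, A., and Zhang, H. 2023. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. *FOCS*.
- Arya, S.; Malamatos, T.; and Mount, D. M. 2006. On the importance of idempotence. *STOC*.
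- Avarikioti, G.; Emiris, I. Z.; Kavouras, L.; and Psarros, I. 2017. High-dimensional approximate $r$-nets. *SODA*.
- Avarikioti, G.; Ryser, A.; Wang, Y.; and Wattenhofer, R. 2019. High dimensional clustering with $r$-nets. *AAAI*. arXiv:1811.02288.
- Chakrabarti, A., and Regev, O. 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.
- Chazelle, B. 1997. Lower bounds for off-line range searching. *Discrete Comput. Geom.* 17.
- Datar, M.; Immorlica, N.; Indyk, P.; and Mirrokni, V. 2004. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*.
- Figiel, T.; Lindenstrauss, J.; and Milman, V. 1977. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.
- Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- Har-Peled, S., and Raichel, B. 2015. Net and prune: A linear time algorithm for Euclidean distance problems. *J. ACM* 62.
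- Hochbaum, D. S., and Shmoys, D. B. 1986. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* 33.
- Indyk, P., and Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*.
- Jayaram, R.; Patel, S.; Stein, C.; Waingarten, E.; and Zhang, T. 2026. Near-optimal directed Euclidean spanners in high dimensions. *STOC*.
- Johnson, W. B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Kalavas, A., and Psarros, I. 2026. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106.
- Klartag, B., and Milman, E. 2012. Centroid bodies and the logarithmic Laplace transform: A unified approach. *J. Funct. Anal.* 262.
- Kleitman, D. J., and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Lutwak, E., and Zhang, G. 1997. Blaschke–Santaló inequalities. *J. Differential Geom.* 47.

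## A Proof of Lemma 2

Let $Z$ be standard Cauchy for $\ell_1$ and standard Gaussian for $\ell_2$. Let $g$ consist of $d$ independent copies of $Z$, and let $u$ be uniform in $[0,r)$. Assign an independent fair bit to each integer, and let $f(x)$ be the bit of $\lfloor(\langle g,x\rangle+u)/r\rfloor$.

Since $\langle g,x-y\rangle$ is distributed as $\|x-y\|Z$, the bits of $x$ and $y$ differ with probability $\varphi(\|x-y\|/r)$, where
$$\varphi(v)=\tfrac12\,\mathbb E\min(1,v|Z|).$$
This function is nondecreasing and at most $1/2$. For both distributions,
$$\varphi(1)\ge\tfrac12\Pr[|Z|\ge1]>\tfrac18,\qquad\varphi(1+\epsilon)-\varphi(1)\ge\tfrac\epsilon2\,\mathbb E\big[|Z|\,\mathbf 1_{|Z|\le1/2}\big]\ge0.035\,\epsilon.$$
Take $t_0=\varphi(1)$. ∎

## B Proof of Lemma 3

We follow the logarithmic Laplace transform method of Klartag and Milman (2012). Let $v_d=\operatorname{vol}D$. The inscribed cube shows that $v_d\ge(2/\sqrt d)^d$. Besides Grünbaum's inequality, we use three classical facts:

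- If $Y$ is uniform in a convex body, then $u\mapsto\Pr[\langle a,Y\rangle>u]$ is log-concave (Brunn–Minkowski).
- A density on $\mathbb R^d$ with covariance matrix $\Sigma$ has entropy at most $\frac12\ln((2\pi e)^d\det\Sigma)$.
- A convex body $V=-V$ and its polar $V^\circ=\{x:\langle x,v\rangle\le1\text{ for all }v\in V\}$ satisfy $\operatorname{vol}V\cdot\operatorname{vol}V^\circ\le v_d^2$ (Blaschke–Santaló).

Define
$$\Lambda(\xi)=\ln\mathbb E\,e^{\langle\xi,z-Y\rangle},\qquad G=\{\xi:\Lambda(\xi)\le2p\}.$$
The function $\Lambda$ is smooth and strictly convex. It vanishes at $0$ and is nonnegative by Jensen's inequality. Since $z$ is interior to $K$, the set $G$ is a convex body.

*Step 1: $(p/h)L(K)\subseteq G$.* Let $0\ne a\in L(K)$, and put $Z=\langle a,z-Y\rangle$ and $\Psi(u)=\Pr[Z>u]$. Grünbaum's inequality gives $\Psi(0)\ge1/e$. For $u\ge h$, log-concavity gives
$$e^{-2p-1}\ge\Psi(h)\ge\Psi(0)^{1-h/u}\,\Psi(u)^{h/u}\ge e^{-1}\Psi(u)^{h/u}.$$
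With $\lambda=p/h$, this says $\Psi(u)\le e^{-2\lambda u}$. Hence
$$\mathbb E\,e^{\lambda Z}\le e^p+\int_h^\infty\lambda e^{\lambda u}\Psi(u)\,du\le e^p+e^{-p}\le e^{2p}.$$

*Step 2: the Hessian of $\Lambda$ is large on $G'=G/2$.* The matrix $\nabla^2\Lambda(\xi)$ is the covariance of the density $e^{\langle\xi,z-y\rangle-\Lambda(\xi)}/\operatorname{vol}K$ on $K$. The entropy of this density is
$$\ln\operatorname{vol}K+\Lambda(\xi)-\langle\xi,\nabla\Lambda(\xi)\rangle.$$
For $\xi\in G'$, convexity gives $\langle\xi,\nabla\Lambda(\xi)\rangle\le\Lambda(2\xi)-\Lambda(\xi)\le2p$. The entropy is thus at least $\ln\operatorname{vol}K-2p\ge\ln v_d-4d$. Therefore
$$\det\nabla^2\Lambda(\xi)\ge\frac{v_d^2\,e^{-8d}}{(2\pi e)^d}\ge\Big(\frac cd\Big)^d,\qquad c=\frac2{\pi e^9}.$$

*Step 3: the volume of $G$.* The function $x\mapsto\operatorname{vol}(G'\cap(x-G'))$ has integral $(\operatorname{vol}G')^2$ and is supported on $2G'$. So there is a point $w$ for which the symmetric body $V=(G'-w)\cap(w-G')$ satisfies
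$$\operatorname{vol}V\ge2^{-d}\operatorname{vol}G'=4^{-d}\operatorname{vol}G.$$
For $\xi\in w+V/2$ and $v\in V$, both $\xi$ and $\xi+v/2$ lie in $w+V\subseteq G'\subseteq G$. Convexity gives
$$\langle\nabla\Lambda(\xi),v/2\rangle\le\Lambda(\xi+v/2)-\Lambda(\xi)\le2p.$$
Thus the injective map $\nabla\Lambda$ sends $w+V/2$ into $4pV^\circ$. By a change of variables and Step 2,
$$\Big(\frac cd\Big)^d2^{-d}\operatorname{vol}V\le(4p)^d\operatorname{vol}V^\circ\le\frac{(4p)^d\,v_d^2}{\operatorname{vol}V}.$$
This means $\nu(V)\le(8pd/c)^{d/2}$. Together with Step 1, we obtain
$$\nu(L(K))\le(h/p)^d\,4^d\,\nu(V)\le\big(C_0h\sqrt{d/p}\big)^d,\qquad C_0=4\sqrt{8/c}.\qquad∎$$

## C Proof of Theorem 6

Take $A$, $Q$ and the lifts from the proof of Theorem 3, with $\theta=5\epsilon$. Add a new orthogonal unit vector $e_y$ for each $y\in Q$. The input $X$ consists of the $3n$ points
$$\hat a\quad(a\in A),\qquad x_y=\check y+e_y,\qquad x'_y=\check y+(1+\sqrt3)e_y\quad(y\in Q).$$
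Let $r=\sqrt3$. Since $\|\hat a-x_y\|_2^2=3-2\langle a,y\rangle$, the points of $A$ in an $(r,\epsilon)$-ball of $x_y$ form a halfspace set for $y$. The point $x'_y$ is at distance $r$ from $x_y$ and at distance more than $1.5r$ from every other point.

Let $\mathcal F_0$ consist of the sets that are not contained in any $B_{(1+\epsilon)r}(x)$ with $x\in X$. For each typical $y\in Q$, let $\mathcal F_y$ consist of $\mathcal F_0$ and all supersets of $B_r(x_y)$. These families are closed under supersets and contain $X$. The smallest feasible radius exceeds $(1+\epsilon)r$ for $\mathcal F_0$ and is at most $r$ for $\mathcal F_y$. So no output lies in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$ for both.

A set $W\in\mathcal F_y\setminus\mathcal F_0$ satisfies $B_r(x_y)\subseteq W\subseteq B_{(1+\epsilon)r}(x)$ for some $x\in X$. It contains both $x'_y$ and a point of $A$, which forces $x=x_y$. Thus $W$ is an $(r,\epsilon)$-ball of $x_y$.

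Run the algorithm on $\mathcal F_0$ and on $\mathcal F_y$ with the same random bits. With probability at least $1/3$, both runs are correct, and then the run on $\mathcal F_0$ must test such a set $W$. By averaging, some run on $\mathcal F_0$ does so for at least $n/6$ typical points $y$. Restricting its merges to $A$ and applying Lemma 5(2) gives $n^{2-O(\epsilon^2)}$ merges.

Finally, $X$ embeds with distortion $1+\epsilon$ into $O_\epsilon(\log n)$ Euclidean dimensions (Johnson and Lindenstrauss 1984), and from there into $\ell_1$ as in Theorem 3. This changes only the constant in the exponent. ∎

## D Proof of Theorem 8

We reduce from Partition, with positive integer weights of total $2H$. The instance has three points $c_1,c_2,c_3$ and three sites $m_{12},m_{13},m_{23}$, where $m_{ij}$ is at distance $1$ from both $c_i$ and $c_j$. At each site we place one point for each weight.

A set belongs to $\mathcal F$ if, for some $i$, it contains $c_i$ and has weight at least $H$ at both sites adjacent to $c_i$. Its sketch records which points $c_i$ it contains and its weight at each site.

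If the weights can be split evenly, we split every site and obtain three feasible clusters of radius $1$. Conversely, two disjoint feasible sets use different indices $i$ and $j$, so they split the weight at $m_{ij}$ evenly. If there is no even split, the only clustering is therefore $\{X\}$.

In $\ell_1$, take $c_i=e_i$ and $m_{ij}=e_i+e_j$ in $\mathbb R^3$. Then $\|c_i-m_{jk}\|_1=3$ for $\{i,j,k\}=\{1,2,3\}$, so $X$ has radius $3$.

In the Euclidean plane, let the $c_i$ form an equilateral triangle of side $2$, and put the sites at the midpoints. Add a point $u_i$ at distance $1$ beyond $c_i$ on the ray from $m_{jk}$ through $c_i$. It joins the cluster of $c_i$ in the solution of radius $1$. Projecting onto this ray shows that $m_{jk}$, $c_j$ and $u_j$ are all at distance at least $1+\sqrt3$ from $u_i$. So $X$ has radius at least $1+\sqrt3$.

In both cases, an arbitrarily small perturbation makes the points distinct and rational, and changes the gap by an arbitrarily small amount. ∎
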